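# Ising Quantum Reservoirs and the Echo State Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the quantum reservoir of Fujii and Nakajima, a transverse-field Ising network in which one qubit is overwritten by the input at each step, has the echo state property almost surely. The result holds for every connected network of at least three qubits, all nonzero fields, every evolution time and almost all couplings. It needs no added noise, and the initial state is forgotten exponentially fast, uniformly over all input sequences and encodings. The conditions on the network and the fields are also necessary. The conclusion extends to Haar-random reservoirs and to generic two-local Hamiltonians. The proof does not estimate how the rate of forgetting depends on the number of qubits.

## 1 Introduction

*Reservoir computing* learns from a time series by feeding it into a fixed dynamical system and training only a readout. This makes sense when the state of the system is determined by the past inputs and not by its initialisation, a requirement called the *echo state property (ESP)* (Jaeger, 2001). Together with the *fading memory property (FMP)*, it underlies the approximation and generalisation theory of these models (Chen and Nurdin, 2019; Gonon et al., 2020).

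*Quantum reservoir computing* began with the model of Fujii and Nakajima (2017). A network of qubits evolves under a transverse-field Ising Hamiltonian with random couplings, and at regular intervals one qubit is replaced by a state that encodes the input. This replacement is the only source of dissipation. The model has become the standard example in the field, yet to our knowledge its ESP has never been proved. For spin networks driven in this way, the property is checked by simulation (Martínez-Peña et al., 2021; Kobayashi et al., 2024; Ramon-Escandell et al., 2026).

General criteria are available. Chen and Nurdin (2019) derive the ESP from a one-step contraction, and Martínez-Peña and Ortega (2023) give a necessary and sufficient condition for the ESP and FMP. Such conditions have been verified for reservoirs with an additional source of noise, such as random reinitialisation, losses or dephasing (Chen et al., 2020; Sannia et al., 2024; Song et al., 2026; Baumann et al., 2026). Without added noise, Xia et al. (2026) characterise the ESP for Clifford circuits, and Burgarth and Giovannetti (2007) treat excitation-preserving networks with a constant input. Kretschmann and Werner (2005) show that forgetting is generic among all memory channels, but the Ising reservoirs form a null set in that space.

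Two features make the Ising reservoir difficult. First, a single step with a pure input is never a strict contraction in trace norm. Second, the ESP concerns all input sequences. An input close to an eigenstate of the coupling operator barely dissipates, and one must exclude that a carefully tuned sequence of such inputs protects some information forever.

In this paper we exclude this for almost all couplings, and we determine exactly which networks and fields admit the ESP (Theorem 9). We prove the stronger statement that every sufficiently long input word maps every state to a state of full rank. This is a uniform version of primitivity (Sanz et al., 2010), and related positivity conditions are used by Movassagh and Schenker (2021) and Song et al. (2026). Its failure is an algebraic condition on the unitary, so one good choice of couplings implies that almost all are good. Most of the work goes into constructing that choice.

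Section 2 fixes the notation. Section 3 reduces the problem to a single example. Section 4 analyses short evolution times, and Section 5 uses this analysis to construct an example on any tree. Section 6 contains the main theorem and its consequences. The longer proofs are in the appendices.

## 2 Framework

### 2.1 General definitions

**States.** The reservoir has $n$ qubits and dimension $d=2^n$. A state is a positive semidefinite matrix of trace one. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|$ for the operator norm and $X_i,Y_i,Z_i$ for the Pauli matrices on qubit $i$.

**Quantum Reservoir System.** Let $U$ be a unitary on $\mathbb C^q\otimes\mathbb C^d$, where the first factor carries the input. Unless stated otherwise, $q=2$. An input state $\omega$ acts on the reservoir through the channel
$$T_\omega(\rho)=\operatorname{tr}_{\rm in}\big[U(\omega\otimes\rho)U^\dagger\big].$$
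An input history $\boldsymbol\omega=(\dots,\omega_{-1},\omega_0)$ gives the recursion
$$\rho_j=T_{\omega_j}(\rho_{j-1}),\qquad j\le0. \tag{1}$$
Every expectation value read out during step $j$ is a function of $\omega_j$ and $\rho_{j-1}$.

**Encodings.** An encoding assigns an input state to each data value. Fujii and Nakajima use the *amplitude encoding* $v\mapsto\sqrt{1-v}\,|0\rangle+\sqrt v\,|1\rangle$ for $v\in[0,1]$. Our positive results allow all input states, so they cover every encoding.

**Echo State Property and Fading Memory.** The system has the ESP if (1) has exactly one solution in states for each admissible input history. We then write $\Phi(\boldsymbol\omega)=\rho_0$. It has the FMP if $\Phi$ is continuous in the product topology.

**Primitivity.** We call $U$ *$k$-primitive* if $T_{\omega_k}\circ\dots\circ T_{\omega_1}(\rho)$ is positive definite for all states $\omega_1,\dots,\omega_k,\rho$. We call it *primitive* if this holds for some $k$.

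**Invariant Subspaces.** For a subspace $P\subseteq\mathbb C^d$ with orthogonal projection $\Pi$, put
$$W_P=(I-\Pi)W\Pi,\qquad \mathcal A(P)=\{W:WP\subseteq P\}=\{W:W_P=0\}.$$
The set $\mathcal A(P)$ is a unital algebra, and its Hermitian elements commute with $\Pi$. It contains all matrices only if $P$ is $0$ or $\mathbb C^d$. Convergence of subspaces means convergence of their projections.

### 2.2 The Ising Reservoir

Fix a graph with vertices $0,\dots,n$ and edge set $\mathcal E$, real fields $h_0,\dots,h_n$ and a time $\tau>0$. Qubit $0$ is the input qubit. For couplings $J\in\mathbb R^{\mathcal E}$, let
$$H(J)=\sum_{\{i,j\}\in\mathcal E}J_{ij}X_iX_j+\sum_{i=0}^n h_iZ_i,\qquad U(J)=e^{-i\tau H(J)}. \tag{2}$$
The model of Fujii and Nakajima has the complete graph, equal fields and independent uniform couplings. We use two assumptions.

- $(A_1)$ The graph is connected.
- $(A_2)$ The fields $h_0,\dots,h_n$ are all nonzero.

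## 3 A General Class of Forgetful Reservoirs

We first check, by Doeblin's classical argument, that primitivity gives the properties we want.

**Lemma 1.** *If $U$ is $k$-primitive, there is $r\in(0,1)$ such that*
$$\|T_{\omega_j}\circ\dots\circ T_{\omega_1}(W)\|_1\le r^{\lfloor j/k\rfloor}\|W\|_1 \tag{3}$$
*for all $j$, all input states and all traceless Hermitian $W$. The reservoir has the ESP and the FMP, with*
$$\|\Phi(\boldsymbol\omega)-\Phi(\boldsymbol\omega')\|_1\le\sum_{j\ge0}r^{\lfloor j/k\rfloor}\|\omega_{-j}-\omega'_{-j}\|_1. \tag{4}$$
*One value of $r$ serves for any compact set of $k$-primitive unitaries.*

**Proof.** By compactness there is $\varepsilon\in(0,1/d)$ such that every composition $T$ of $k$ steps satisfies $T(\rho)\ge\varepsilon I$ for all states $\rho$. The map $T-\varepsilon\operatorname{tr}(\cdot)I$ is then positive and multiplies traces by $r=1-\varepsilon d$. Applying it to the positive and negative parts of $W$ gives $\|T(W)\|_1\le r\|W\|_1$. Channels do not increase the trace norm, so (3) follows.

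For a fixed history, the images of the state space under $T_{\omega_j}\circ\dots\circ T_{\omega_{j-l}}$ are nested compact sets whose diameters tend to zero as $l\to\infty$. Their common points $\rho_j$ form the unique solution of (1). If $\rho'_j$ is the solution for $\boldsymbol\omega'$, then
$$\rho_0-\rho_0'=\sum_{j\ge0}T_{\omega_0}\circ\dots\circ T_{\omega_{-j+1}}\circ(T_{\omega_{-j}}-T_{\omega'_{-j}})(\rho'_{-j-1}). \tag{5}$$
Applying (3) to each term gives (4). ∎

The next result turns one example into an almost sure statement.

**Proposition 2.** *For each $k$ there is a complex algebraic set $\mathcal N_k$ of $qd\times qd$ matrices whose unitary elements are exactly those that are not $k$-primitive. Consequently, if a real-analytic family of unitaries on a connected manifold has one $k$-primitive member, then all members outside a closed null set of parameters are $k$-primitive.*

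**Proof.** A composition of $k$ steps is affine in each input state and in the initial state, so it suffices to test pure states. A pure input $a$ has Kraus operators
$$K_i(a)=(\langle i|\otimes I)\,U\,(|a\rangle\otimes I).$$
Thus $U$ fails to be $k$-primitive exactly when there are nonzero vectors $a_1,\dots,a_k,x,y$ with
$$y^{\mathsf T}K_{i_k}(a_k)\cdots K_{i_1}(a_1)\,x=0\quad\text{for all }i_1,\dots,i_k.$$
These equations are polynomial in $U$, homogeneous in each vector and free of complex conjugation. The projection of an algebraic set along a product of projective spaces is algebraic (Harris, 1992, Lecture 3). This defines $\mathcal N_k$.

If one member of the family is $k$-primitive, some polynomial $f$ vanishes on $\mathcal N_k$ but not at that member. On the parameter space, $f$ gives a nonzero real-analytic function, whose zero set is closed and null. ∎

**Remark 3.** Several steps are necessary for any $U$. A word of $k$ pure qubit inputs has $2^k$ Kraus operators. Orthogonality of the outputs of two pure states $x,y$ therefore amounts to $4^k$ bilinear equations in $(x,\bar y)\in\mathbb P^{d-1}\times\mathbb P^{d-1}$. These have a solution if $4^k\le2d-2$. Hence no such word of length $k\le n/2$ is a strict contraction in trace norm.

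## 4 Reservoirs with Short Evolution Times

The Hamiltonian (2) can be written as
$$H=h_0Z_0+X_0B+R,$$
where $B=\sum_jJ_{0j}X_j$ and $R$ act on the reservoir only. In this section $B$ and $R$ may be any Hermitian matrices, and $h_0\ne0$. We keep $H$ fixed, put $t=-i\tau$ and let $\tau$ tend to zero. For a sign $\eta$, define
$$G_\eta=R+\eta B,\qquad F=[R,B],$$
$$L_\eta(W)=[R,W]-\eta(BW+WB),\qquad C_\eta=L_\eta(B)=F-2\eta B^2.$$

A pure input $a$ maps a state with support $P$ to a state with support $P^a=K_0(a)P+K_1(a)P$. Let $|\pm\rangle$ be the eigenvectors of $X_0$. We assign to $a$ a *sign* $\eta$ with $|\langle\eta|a\rangle|\ge|\langle-\eta|a\rangle|$. The following lemma describes the steps in which the support does not grow.

**Lemma 4.** *Let $c>0$. For all sufficiently small $\tau$, every subspace $P$ and every pure input $a$ of sign $\eta$ satisfy the following.*

1. *We have $\dim P^a\ge\dim P$. If equality holds, then $P^a=KP$ for a matrix $K=I+tG_\eta+O(\tau^2)$.*
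2. *If equality holds and $\|B_{P^a}\|\ge c$, then $\mathcal A(P^a)$ contains a matrix*
$$\nu B+C_\eta+\tfrac t2L_\eta(C_\eta)+O(\tau^2),\qquad \nu\in\mathbb C,\quad\nu=O(1). \tag{6}$$

*The implied constants and the threshold for $\tau$ depend only on $H$ and $c$.*

Appendix A contains the proof. If the reservoir is not primitive, the dimension of the support can be kept constant for arbitrarily many steps, and we can pass to a continuous-time limit.

**Lemma 5.** *Suppose that $e^{-i\tau H}$ is not primitive along a sequence $\tau\to0$. Along a subsequence there are pure inputs $a_j$ with signs $\eta_j$, and subspaces $P_0,\dots,P_{\lceil1/\tau\rceil}$ of one fixed dimension $\kappa$ with $0<\kappa<d$, such that:*

1. *$P_j=P_{j-1}^{a_j}$ for all $j$;*
2. *$P_{\lfloor s/\tau\rfloor}$ converges uniformly on $[0,1]$ to a Lipschitz curve $P(s)$;*
3. *the functions $s\mapsto\eta_{\lceil s/\tau\rceil}$ converge weak-$*$ to some $g\in L^\infty[0,1]$, and the projection $\Pi(s)$ onto $P(s)$ satisfies, almost everywhere,*
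$$\Pi'(s)=-i\,[R+g(s)B,\Pi(s)]. \tag{7}$$

Appendix B contains the proof.

## 5 A Specialised Ising Reservoir

Assume $(A_1)$, $(A_2)$ and $n\ge2$. We now construct couplings for which the reservoir is primitive.

### 5.1 Couplings on a Spanning Tree

Choose a spanning tree and set all other couplings to zero. Number the tree neighbours of qubit $0$ as $1,\dots,m$ and write $J_\beta=J_{0\beta}$. Removing vertex $0$ splits the tree into $m$ *branches*, with $\beta$ in branch $\beta$. Then
$$B=\sum_{\beta=1}^mJ_\beta X_\beta,\qquad F=2i\sum_{\beta=1}^mJ_\beta h_\beta Y_\beta. \tag{8}$$
Fix
$$\Lambda>\max\Big\{4,\ \sum_i|h_i|,\ \max_{i,j}h_i^2/h_j^2\Big\}.$$
Give the tree edges the couplings $\Lambda,\Lambda^2,\dots,\Lambda^n$ in any order, except that $J_2=\Lambda$ if $m\ge2$. Call this choice $J^*$. The largest term dominates in any combination with small integer coefficients, so
$$\sum_ec_eJ^*_e\ne0\quad\text{if the }c_e\in\{0,\pm1,\pm2\}\text{ are not all zero}, \tag{9}$$
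where $e$ runs over the tree edges.

We shall often use polynomial interpolation in the following form. If a function of some of the $X_i$ takes distinct values on distinct sign patterns, then any unital algebra containing it contains each of these $X_i$. By (9), this applies to $B$ and to the analogous sum over the reservoir neighbours of any vertex.

The next lemma is a version of the graph propagation argument from quantum control (Burgarth et al., 2009).

**Lemma 6.** *Let $P(s)$ be a Lipschitz solution of (7) on an open interval $\Delta$, with couplings $J^*$, and let $\mathcal A_\Delta=\bigcap_{s\in\Delta}\mathcal A(P(s))$.*

1. *If $W\in\mathcal A_\Delta$ is Hermitian and $[B,W]\in\mathcal A_\Delta$, then $[R,W]\in\mathcal A_\Delta$.*
2. *If $X_l\in\mathcal A_\Delta$, then $\mathcal A_\Delta$ contains every operator on the branch of $l$.*

**Proof.** Differentiating $[W,\Pi(s)]=0$ and using the Jacobi identity shows that $[R+g(s)B,W]$ commutes with $\Pi(s)$ for almost every $s$. Thus $[R,W]\in\mathcal A(P(s))$ almost everywhere, and everywhere by continuity.

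For the second claim, $[B,X_l]=0$ and $[R,X_l]=2ih_lY_l$. Hence $Y_l$, and with it $Z_l$, lies in $\mathcal A_\Delta$. Since $[B,Y_l]$ is a multiple of $Z_l$, the algebra also contains
$$[R,Y_l]=-2ih_lX_l+2iZ_l\sum_{p\ne0}J_{lp}X_p. \tag{10}$$
It therefore contains $\sum_{p\ne0}J_{lp}X_p$, and so $X_p$ for each reservoir neighbour $p$ of $l$. Repeating this covers the branch. ∎

**Proposition 7.** *The unitary $e^{-i\tau H(J^*)}$ is primitive for all sufficiently small $\tau>0$.*

Appendix C contains the proof. It combines (6) with Lemma 6 to show that the curve of Lemma 5 cannot exist.

### 5.2 Arbitrary Evolution Times

In applications $\tau$ is fixed before the couplings are drawn, and it need not be small. Rescaling the couplings removes the restriction on $\tau$.

**Lemma 8.** *For every $\tau>0$ there is $\lambda\in\mathbb R$ such that $e^{-i\tau H(\lambda J^*)}$ is primitive.*

Appendix D contains the proof. It shows that the polynomial identities satisfied by the curve $\lambda\mapsto e^{-i\tau H(\lambda J^*)}$ do not depend on $\tau$.

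## 6 The Echo State Property of the Ising Reservoir

**Theorem 9.** *Let $n\ge2$. Fix a graph on $\{0,\dots,n\}$, real fields $h_0,\dots,h_n$ and a time $\tau>0$.*

1. *If $(A_1)$ and $(A_2)$ hold, there are an integer $k$ and a closed Lebesgue null set $\mathcal Z\subset\mathbb R^{\mathcal E}$ such that $U(J)$ is $k$-primitive for all $J\notin\mathcal Z$. For these couplings the reservoir has the ESP and the FMP for arbitrary input states, with the exponential bounds (3) and (4).*
2. *If $(A_1)$ or $(A_2)$ fails, no choice of couplings gives the ESP for the amplitude encoding.*

*In particular, the Fujii–Nakajima reservoir with at least three qubits and a nonzero field has the ESP and the FMP with probability one.*

**Proof.** By Lemma 8, the analytic family $J\mapsto U(J)$ has a primitive member. Proposition 2 and Lemma 1 give the first claim.

For the second, it suffices to find a constant input whose channel has two fixed states. Suppose that $H$ commutes with a projection $Q\ne0,I$ acting only on the reservoir. Then each $T_\omega$ preserves the states supported in the range of $Q$, and also those supported in its kernel. It has a fixed point in each of these compact convex sets.

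If the graph is disconnected, take for $Q$ the projection onto an eigenvector of the Hamiltonian of a component not containing $0$, tensored with the identity. If $h_j=0$ for some $j\ge1$, take $Q=(I+X_j)/2$.

Finally, if $h_0=0$, the value $v=1/2$ is encoded as $|+\rangle$. Its channel is conjugation by $e^{-i\tau(R+B)}$, which fixes every eigenstate of $R+B$. ∎

The exceptional set can contain couplings that are all nonzero. On the complete graph with equal couplings and equal fields, the exchange of two reservoir qubits commutes with $H$, so the ESP fails.

The theorem also settles larger families.

**Corollary 10.** *Let $n\ge2$ and $\tau>0$. Almost every reservoir in each of the following families has the ESP and the FMP for arbitrary input states:*

1. *all unitaries on $\mathbb C^2\otimes\mathbb C^d$, with Haar measure;*
2. *all $e^{-i\tau H}$, where $H$ is a sum of arbitrary one-qubit terms and arbitrary two-qubit terms on the edges of a fixed connected graph;*
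3. *the Ising reservoirs obtained from a network satisfying $(A_1)$ and $(A_2)$ by attaching further input qubits along any new edges, with the couplings as parameters.*

**Proof.** Each family is analytic and connected. The first two contain a primitive Ising reservoir. In the third, set the new couplings to zero, so that the reservoir sees only the reduced state of qubit $0$. Now apply Proposition 2 and Lemma 1. ∎

We finish with a consequence for learning. For one-step contractions, Chmielewski et al. (2025) show that the reservoir functional is Lipschitz in its parameters, and then bound its Rademacher complexity by Dudley's integral. With (3), their argument applies to the noiseless Ising reservoir. Write $\Phi_J$ for the functional with couplings $J$.

**Corollary 11.** *In the setting of Theorem 9(1), let $\Theta\subset\mathbb R^{\mathcal E}\setminus\mathcal Z$ be compact. There is a constant $C_\Theta$ such that, for any $N$ input histories and independent uniform signs $\varepsilon_j$,*
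$$\frac1N\,\mathbb E\sup_{J\in\Theta,\ O=O^\dagger,\ \|O\|\le1}\ \sum_{j=1}^N\varepsilon_j\operatorname{tr}\big[O\,\Phi_J(\boldsymbol\omega^{(j)})\big]\le\frac{C_\Theta}{\sqrt N}.$$

**Proof.** Replacing $J$ by $J'$ changes the output of one step by at most $2\tau\sum_e|J_e-J'_e|$ in trace norm. Telescoping as in (5), with $r$ uniform on $\Theta$, gives
$$\|\Phi_J(\boldsymbol\omega)-\Phi_{J'}(\boldsymbol\omega)\|_1\le\frac{2\tau k}{1-r}\sum_e|J_e-J'_e|.$$
In the supremum norm, the hypothesis class is thus a Lipschitz image of a compact subset of $\mathbb R^{|\mathcal E|+d^2}$. Its covering numbers at scale $\delta$ are polynomial in $1/\delta$. Dudley's inequality (Boucheron et al., 2013, Corollary 13.2) gives the claim. ∎

## 7 Discussion

We have shown that overwriting one qubit is enough to make a random Ising network forget its initial state under every input sequence. For networks of at least three qubits, the only structural obstructions are a disconnected graph and a vanishing field. In particular, the slow convergence observed numerically in localised regimes (Martínez-Peña et al., 2021) reflects a small rate of forgetting: at each finite size the ESP still holds almost surely.

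The argument uses compactness and gives no estimate of $k$ or $r$ beyond the lower bound $k>n/2$ of Remark 3. The constant in Corollary 11 is therefore not explicit. Determining how these quantities depend on $n$ and on the strength of the disorder is a natural next problem.

Two cases need a different method, because they are never primitive. If $n=1$, then for any pure reservoir state $x$ a quadratic equation yields an input $a$ for which $U(a\otimes x)$ is a product vector, so the reservoir can be kept pure. If the Hamiltonian conserves the number of excitations, as in the XY model, the input $|0\rangle$ fixes the pure state $|0\cdots0\rangle$. Neither fact rules out the ESP.

## Appendix A. Proof of Lemma 4

Exchanging $|+\rangle$ and $|-\rangle$ replaces $B$ by $-B$, so it suffices to treat $\eta=+$. Write $h=h_0$, $L=L_+$ and $C=C_+$. Rescale $a$ to $|+\rangle+z|-\rangle$ with $|z|\le1$. In the basis $|\pm\rangle$, the Kraus operators are
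$$\begin{pmatrix}K_+\\K_-\end{pmatrix}=\exp\left[t\begin{pmatrix}G_+&hI\\hI&G_-\end{pmatrix}\right]\begin{pmatrix}I\\zI\end{pmatrix}.$$
The matrix $K_+=I+t(G_++hzI)+O(\tau^2)$ is invertible for small $\tau$. This proves the first claim, with $K=K_+/(1+thz)$.

If $\dim P^a=\dim P$, then $M=K_-K_+^{-1}$ maps $P^a=K_+P$ onto $K_-P\subseteq P^a$. Thus $M_{P^a}=0$. As a function of complex $t$, the matrix $M$ is holomorphic and bounded on a disc around zero, uniformly in $|z|\le1$. It satisfies
$$\frac{dM}{dt}=hI+L(M)-hM^2,\qquad M(0)=zI.$$
Put $M=\sum_jM_jt^j$. Using $L(I)=-2B$ and $L(B)=C$, and comparing coefficients, we get
$$\begin{aligned}
M_1&=h(1-z^2)I-2zB,\\
M_2&=-h^2z(1-z^2)I-h(1-3z^2)B-zC,\\
3M_3&=-h^3I+8h^2zB-hC-zL(C)+O(|z|^2),\\
12M_4&=8h^3B-hL(C)+O(|z|).
\end{aligned}$$

Up to a multiple of $I$, we have $M=-2ztB+O(\tau^2)$. Since $M_{P^a}=0$ and $\|B_{P^a}\|\ge c$, this forces $z=\zeta t$ with $\zeta=O(1)$. Again up to a multiple of $I$, the expansion becomes
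$$M=-\big[(2\zeta+h)t^2+O(\tau^4)\big]B-\Big(\zeta+\frac h3\Big)t^3C-\Big(\frac\zeta3+\frac h{12}\Big)t^4L(C)+O(\tau^5),$$
where the square bracket is a scalar. The same two facts now force $2\zeta+h=O(\tau)$.

The coefficients of $B$, $C$ and $L(C)$ are therefore $O(\tau^3)$, $(h/6+O(\tau))t^3$ and $(h/12+O(\tau))t^4$. Since $h\ne0$, we may divide by the coefficient of $C$, which gives (6). ∎

## Appendix B. Proof of Lemma 5

Fix a small $\tau$ in the sequence. For every $k$, some pure initial state and some word of $k$ pure inputs lead to a state with proper support. By Lemma 4(1), the dimension of the support never decreases. All supports along this word are thus nonzero and proper, and their dimension changes fewer than $d$ times. For large $k$, there are $\lceil1/\tau\rceil$ consecutive steps with constant dimension. After passing to a subsequence, this dimension is independent of $\tau$.

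The matrix in Lemma 4(1) differs from the unitary $e^{-i\tau G_{\eta_j}}$ by $O(\tau^2)$. The projections onto the $P_j$ therefore satisfy
$$\Pi_j=\Pi_{j-1}-i\tau[G_{\eta_j},\Pi_{j-1}]+O(\tau^2).$$
With $\Pi^\tau(s)=\Pi_{\lfloor s/\tau\rfloor}$ and $g^\tau(s)=\eta_{\lceil s/\tau\rceil}$, summation gives
$$\Pi^\tau(s)=\Pi^\tau(0)-i\int_0^s[R+g^\tau(u)B,\Pi^\tau(u)]\,du+O(\tau).$$
By the Arzelà–Ascoli and Banach–Alaoglu theorems, along a further subsequence $\Pi^\tau$ converges uniformly to a Lipschitz curve of projections and $g^\tau$ converges weak-$*$. Passing to the limit in the integral gives (7). ∎

## Appendix C. Proof of Proposition 7

Suppose that the claim is false, and take the objects of Lemma 5. Write $\mathcal A(s)=\mathcal A(P(s))$. Since $0<\kappa<d$, this is never the full matrix algebra.

If $B\in\mathcal A(s)$ for all $s$, then so are $X_1,\dots,X_m$, and Lemma 6(2) makes $\mathcal A(s)$ the full algebra. Hence there are an open interval $\Delta\subset(0,1)$ and $c>0$ with
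$$\|B_{P(s)}\|\ge2c\quad\text{for }s\in\Delta. \tag{11}$$
For small $\tau$, Lemma 4(2) then applies to every step $j$ with $j\tau\in\Delta$.

Let $\mathcal V_\eta$ be the closed set of $\kappa$-dimensional subspaces $P$ for which $B_P$ and $(C_\eta)_P$ are linearly dependent. Taking limits in (6) gives the following fact.

> (∗) If, along a subsequence, steps $j$ of sign $\eta$ satisfy $j\tau\to s\in\Delta$, then $P(s)\in\mathcal V_\eta$.

We distinguish three cases.

**Case 1: $m=1$.** Here $B^2=J_1^2I$, so $BF+FB=[R,B^2]=0$. Consequently $C_\eta=F-2\eta J_1^2I$ and $L_\eta(C_\eta)=[R,F]+4J_1^2B$. Whatever the sign of step $j$, (6) shows that $\mathcal A(P_j)$ contains a matrix
$$A_j=\nu_jB+F+\tfrac t2[R,F]+O(\tau^2),\qquad\nu_j=O(1).$$

Fix $s\in\Delta$ and put $j=\lfloor s/\tau\rfloor$ and $\eta=\eta_{j+1}$. Write $P_{j+1}=KP_j$ as in Lemma 4(1). Since $[G_\eta,B]=F$, the algebra $\mathcal A(P_j)$ also contains
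$$K^{-1}A_{j+1}K=A_{j+1}-t\nu_{j+1}F-t[G_\eta,F]+O(\tau^2).$$
Subtracting $(1-t\nu_{j+1})A_j$ gives, for some scalar $\mu$,
$$\mu B-t[G_\eta,F]+O(\tau^2)\in\mathcal A(P_j).$$
As $\|B_{P_j}\|\ge c$, we must have $\mu=O(\tau)$. Divide by $t$ and pass to a subsequence on which $\mu/t$ converges and $\eta$ is constant. By (8) and (10), there is a scalar $\mu'$ with
$$\mu'X_1+Z_1D\in\mathcal A(s),\qquad D=\eta J_1I+\sum_{p\ne0}J_{1p}X_p.$$

The square of this matrix is $\mu'^2I+D^2$, so $D^2\in\mathcal A(s)$. By (9), the values of $D$ on distinct sign patterns are neither equal nor opposite. Hence $X_p\in\mathcal A(s)$ for every reservoir neighbour $p$ of vertex $1$. Such a neighbour exists because $n\ge2$.

This holds for all $s\in\Delta$, and there is only one branch. Lemma 6(2) makes $\mathcal A(s)$ the full algebra, a contradiction.

**Case 2: $m\ge2$ and $P(s)\in\mathcal V_+\cap\mathcal V_-$ for all $s\in\Delta$.** Fix $s\in\Delta$. Since $C_\pm=F\mp2B^2$ and $B_{P(s)}\ne0$, there are scalars $\nu,\alpha$ such that $\mathcal A(s)$ contains
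$$A=\nu B+F\quad\text{and}\quad D=(B-\alpha I)^2.$$
For $x\in\{\pm1\}^m$, let $Q_x$ be the projection onto the joint eigenspace where $X_\beta=x_\beta$ for all $\beta$.

By (11), $B\notin\mathcal A(s)$, so $D$ takes the same value on two distinct patterns. Thus $\alpha=\sum_\beta c_\beta J_\beta$ with $c_\beta\in\{0,\pm1\}$. By (9), distinct patterns $x,y$ have the same value exactly when $x_\beta+y_\beta=2c_\beta$ for all $\beta$.

Suppose that $c_\gamma\ne0$ for some $\gamma$. A pattern with $x_\gamma=-c_\gamma$ shares its value with no other, so $Q_x\in\mathcal A(s)$. Summing these projections gives $X_\gamma\in\mathcal A(s)$. The identity
$$A-X_\gamma AX_\gamma=4iJ_\gamma h_\gamma Y_\gamma$$
then gives $Y_\gamma\in\mathcal A(s)$. Conjugation by $Y_\gamma$ yields all remaining $Q_x$. Hence $B\in\mathcal A(s)$, contrary to (11).

It follows that $\alpha=0$ for every $s\in\Delta$. The matrix $D=B^2$ separates patterns up to a global sign, so all products $X_\beta X_\gamma$ lie in $\mathcal A_\Delta$. Apply Lemma 6(1) to $X_1X_2$, and also form $A-X_1X_2AX_1X_2$. This shows that $\mathcal A(s)$ contains
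$$W_1=h_1Y_1X_2+h_2X_1Y_2\quad\text{and}\quad W_2=J_1h_1Y_1+J_2h_2Y_2.$$
It therefore contains
$$W_1W_2+W_2W_1=2J_1h_1^2X_2+2J_2h_2^2X_1.$$
The two coefficients are positive, and they differ by the choice of $\Lambda$. Thus $X_1\in\mathcal A(s)$. Then all $X_\beta$, and with them $B$, lie in $\mathcal A(s)$, which again contradicts (11).

**Case 3: $m\ge2$ and $P(s_0)\notin\mathcal V_{-\eta}$ for some $s_0\in\Delta$ and some sign $\eta$.** By (∗), there is a neighbourhood of $s_0$ in which, for small $\tau$, all steps have sign $\eta$. Put $G=G_\eta$. On this neighbourhood, (7) and (∗) give
$$P(s)=e^{-i(s-s_0)G}P(s_0)\in\mathcal V_\eta.$$

*The spectrum of $G$.* Without the fields, the eigenvalues of $G$ are the $2^n$ sums $\sum_e\pm J_e^*$ over the tree edges. These are at least $2\Lambda$ apart. The field terms have norm less than $\Lambda$, so $G$ has simple spectrum by Weyl's inequality.

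Write $G=\sum_\beta G^{(\beta)}$, where $G^{(\beta)}$ acts on branch $\beta$. The eigenvectors of $G$ are products $|b\rangle=|b_1,\dots,b_m\rangle$ of eigenvectors of the $G^{(\beta)}$. All couplings in $G^{(1)}$ are at least $\Lambda^2$. The same argument shows that its eigenvalues $E(b_1)$ satisfy
$$|E(b_1')-E(b_1)|>2\Lambda^2-2\Lambda>4\Lambda\quad\text{for }b_1'\ne b_1. \tag{12}$$

*Reduction to eigenvectors.* For $u\in\mathbb C$, the subspace $e^{uG}P(s_0)$ lies in $\mathcal V_\eta$ exactly when
$$(e^{-uG}Be^{uG})_{P(s_0)}\quad\text{and}\quad(e^{-uG}C_\eta e^{uG})_{P(s_0)}$$
are linearly dependent. The corresponding $2\times2$ minors are entire in $u$ and vanish on a segment of the imaginary axis. They therefore vanish identically.

Choose a basis of $P(s_0)$ in echelon form with respect to the eigenvectors of $G$, ordered by decreasing eigenvalue. It shows that $e^{uG}P(s_0)$ converges, as $u\to+\infty$, to
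$$P_\infty=\operatorname{span}\{|b\rangle:b\in S\}\in\mathcal V_\eta$$
for some set $S$ of $\kappa$ indices.

*Moves.* A *move* replaces one coordinate $b_\beta$ by some $b_\beta'\ne b_\beta$ with $\langle b_\beta'|X_\beta|b_\beta\rangle\ne0$. Moves are reversible, and they connect all eigenvectors of $G^{(\beta)}$. Otherwise a nontrivial projection on branch $\beta$ would commute with $G^{(\beta)}$ and $X_\beta$. Tensored with the identity, it would be a constant solution of (7) that contradicts Lemma 6(2). In particular, a move is available in every coordinate of every index.

If $B\in\mathcal A(P_\infty)$, then $S$ is closed under moves and contains all indices, which is impossible. Hence, for some $\nu$,
$$A=\nu B+C_\eta=\nu B+[G,B]-2\eta B^2\in\mathcal A(P_\infty).$$
If $b'$ arises from $b$ by moves in two different coordinates $\beta,\gamma$, then
$$\langle b'|A|b\rangle=-4\eta J_\beta J_\gamma\langle b_\beta'|X_\beta|b_\beta\rangle\langle b_\gamma'|X_\gamma|b_\gamma\rangle\ne0.$$
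So $S$ is closed under such double moves. Two successive moves in one coordinate can be written as two double moves, by moving another coordinate and moving it back. Thus $S$ is closed under any even number of moves. If a single move joined two elements of $S$, then $S$ would contain all indices. Therefore every single move from $S$ leaves $S$.

*The contradiction.* Take $b\in S$ and a move $b_1\to b_1'$. The corresponding entry of $A$ vanishes. Dividing it by $J_1\langle b_1'|X_1|b_1\rangle$ gives
$$\nu+E(b_1')-E(b_1)-4\eta\sum_{\gamma\ge2}J_\gamma\langle b_\gamma|X_\gamma|b_\gamma\rangle=0. \tag{13}$$
Choose also a move $b_2\to b_2'$. The index $(b_1',b_2',b_3,\dots,b_m)$ lies in $S$. Apply (13) to it with the reverse move $b_1'\to b_1$, and subtract the two equations. We obtain
$$|E(b_1')-E(b_1)|=2J_2\,\big|\langle b_2|X_2|b_2\rangle-\langle b_2'|X_2|b_2'\rangle\big|\le4\Lambda,$$
which contradicts (12). ∎

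## Appendix D. Proof of Lemma 8

By Propositions 7 and 2, there are $\tau_0>0$, an integer $k$ and a polynomial $f$ that vanishes on $\mathcal N_k$ and satisfies $f(e^{-i\tau_0H(J^*)})\ne0$. Put
$$\Psi(\tau,\lambda)=f\big(e^{-i\tau H(\lambda J^*)}\big).$$
It suffices to show that $\Psi(\tau,\cdot)$ is not identically zero for any $\tau>0$.

Write $H(\lambda J^*)=\lambda H_X+H_Z$, where $H_Z=\sum_ih_iZ_i$. By Rellich's theorem (Kato, 1995, Chapter II), the eigenvalues and unit eigenvectors of $H_X+\varepsilon H_Z$ can be chosen analytic near $\varepsilon=0$.

Each $Z_i$ flips one sign in the $X$-basis, and by (9) this changes the eigenvalue of $H_X$. The compression of $H_Z$ to each eigenspace of $H_X$ is therefore zero, so all first-order corrections to the eigenvalues vanish. On some interval $(\lambda_0,\infty)$, the distinct eigenvalues of $H(\lambda J^*)$ are thus analytic algebraic functions of the form
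$$E_j(\lambda)=e_j\lambda+O(1/\lambda). \tag{14}$$
By Lagrange interpolation, the entries of the spectral projections are algebraic as well. Expanding $f$ and collecting equal exponents gives a finite sum
$$\Psi(\tau,\lambda)=\sum_lc_l(\lambda)\,e^{-i\tau\varphi_l(\lambda)},\qquad\lambda>\lambda_0.$$
Here the $c_l$ are algebraic and the $\varphi_l$ are distinct integer combinations of the $E_j$. Neither depends on $\tau$. By (14), a constant integer combination of the $E_j$ must be zero. Hence $\varphi_l-\varphi_{l'}$ is nonconstant for $l\ne l'$.

For fixed $\tau>0$, the functions $e^{-i\tau\varphi_l}$ are linearly independent over the algebraic functions. This classical fact is a special case of a theorem of Ax (1971), and we recall the short argument.

Take a nontrivial relation with as few terms as possible, divide by one term and differentiate. The result is a shorter relation with algebraic coefficients, so all of its terms vanish. Then $w=e^\psi$ is algebraic for some nonconstant algebraic function $\psi=-i\tau(\varphi_l-\varphi_{l'})$. On a compact Riemann surface where both functions are meromorphic, we have $d\psi=dw/w$. At a pole of $\psi$, the left side has a pole of order at least two. The right side has only simple poles, which is a contradiction.

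Suppose now that $\Psi(\tau,\cdot)\equiv0$ for one $\tau>0$. Then all $c_l$ vanish, so $\Psi(\tau_0,\lambda)=0$ for $\lambda>\lambda_0$. Since $\Psi(\tau_0,\cdot)$ is entire, $\Psi(\tau_0,1)=0$. This contradicts the choice of $f$. ∎
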